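# A Short Proof of the Stability Criterion for Distributed Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stability criterion of Khajenejad, Brown and Martínez for their distributed interval observer for discrete-time linear time-invariant (LTI) systems with bounded noise. The criterion says that the noise-free dynamics of the nonnegative estimation error are exponentially stable exactly when some choice of neighbors, which the observer's intersection rule can produce, yields a Schur stable matrix. The same condition characterizes input-to-state stability, where, as in the original proof, the input is the distance of the noise from its bounds. The original argument rests on a theorem about the lower spectral radius of a set of matrices. We replace that theorem by an entrywise minimum of finitely many vectors, adapting a device of Gaubert and Gunawardena. The argument constructs the required choice of neighbors and treats both stability notions at once.

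## I. Introduction

When the noise acting on a plant is known only to be bounded, an interval observer can still enclose the state between guaranteed lower and upper estimates. In a sensor network, such enclosures can be fused by intersecting them. Khajenejad, Brown and Martínez [1] built a distributed interval observer (DIO) on this idea. Its error dynamics are nonlinear, because the neighbor that supplies the best bound changes over time. Their main theorem [1, Theorem 1] states that stability is nevertheless decided by one fixed choice of neighbors.

Sufficiency follows from a comparison argument, so the difficulty lies in necessity. For that direction, [1] quotes from Blondel and Nesterov [2] the fact that the lower spectral radius of a compact set of nonnegative matrices with independently chosen rows is attained by a single member (see also [3]). The later nonlinear extension [4] quotes the same fact. Its simplest proof known to us is Kozyakin's [5]. That proof takes the Perron vector of a matrix of least spectral radius, and shows it to be extremal by a row exchange and strict spectral inequalities. It then passes from positive to nonnegative matrices by a limit. Moreover, the resulting matrix is an arbitrary combination of rows, whereas the theorem asks for one that the intersection rule can produce. This last step is not spelled out in [1].

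The theory of monotone maps suggests looking instead for a vector that decreases in every entry in one step. Rüffer and Wirth [6, Theorem 1] obtain such vectors from the Knaster–Kuratowski–Mazurkiewicz covering theorem. The work closest to ours is that of Gaubert and Gunawardena [7, Lemma 2], who turn a multi-step inequality into a one-step inequality by taking the minimum of a rescaled orbit. Their lemma concerns autonomous, homogeneous self-maps of the open positive cone. The observer error, however, is driven by noise, and its noise-free update can produce zero entries, as it does in Example 1 of [1].

*Contributions.* We prove the whole of [1, Theorem 1] without the lower spectral radius, Perron vectors, fixed-point theorems or compactness. The necessity argument takes one finite run that ends below its starting point, adds a small constant at each step, and forms the entrywise minimum. Taking the minimum is the idea of [7]. Our change is to use an additive slack in place of rescaling, which handles zero entries and noisy runs together. The choice of neighbors is then read off from the intersection rule itself. The design theorem [1, Theorem 2] follows from a run of length one. The observer, its error recursion and the sufficiency argument come from [1], and we derive them again so that the proof is complete.

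## II. Preliminaries

*Notation.* Inequalities, minima and maxima of vectors and matrices are entrywise. In particular, $a<b$ means strict inequality in every entry. We write $\mathbf 1$ for the all-ones vector and $(a;b)$ for a stacked column vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. A square matrix $F$ is *Schur stable* if its eigenvalues lie in the open unit disk. Equivalently, $F^k\to0$, or $\|F^k\|\le c\lambda^k$ for all $k\ge0$ with some $c>0$ and $\lambda\in(0,1)$. We need one standard test.

**Proposition 1.** *If $F\ge0$, $p\ge0$ and $Fp<p$, then $F$ is Schur stable.*

*Proof.* Since $p>Fp\ge0$, we have $Fp\le\lambda p$ for some $\lambda\in(0,1)$. Hence $0\le F^kp\le\lambda^kp\to0$. As $F^k\ge0$ and $p>0$, this forces $F^k\to0$. ∎

*Graph-theoretic Notions.* Agents $1,\dots,N$ communicate over a fixed directed graph. The set $\mathcal N_i^d$ consists of $i$ and all agents whose messages reach $i$ in at most $d$ hops.

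*Multi-dimensional Intervals.* For a matrix $M$, put $M^+=\max(M,0)$, $M^-=M^+-M$ and

$$
\langle M\rangle=\begin{bmatrix}M^+&M^-\\ M^-&M^+\end{bmatrix}\ge0 .
$$

Substituting $M=M^+-M^-$ gives, for any vectors $\underline z,z,\overline z$,

$$
\begin{bmatrix}Mz-(M^+\underline z-M^-\overline z)\\ (M^+\overline z-M^-\underline z)-Mz\end{bmatrix}
=\langle M\rangle\begin{bmatrix}z-\underline z\\ \overline z-z\end{bmatrix}.
\tag{1}
$$

## III. Problem Formulation

***System Assumptions.*** The plant and the measurement of agent $i$ are

$$
x_{k+1}=Ax_k+Bw_k,\qquad y^i_k=C^ix_k+D^iv^i_k,
\tag{2}
$$

where $x_k\in\mathbb R^n$, $\underline w\le w_k\le\overline w$ and $\underline v^i\le v^i_k\le\overline v^i$. Each agent starts from an interval $[\underline x^i_0,\overline x^i_0]$ containing $x_0$. Our results hold whether or not the agents are required to share this interval.

We collect the noise that affects one update of agent $i$, and its bounds, as

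$$
\xi^i_k=(w_k;v^i_k;v^i_{k+1}),\qquad
\underline\xi^i=(\underline w;\underline v^i;\underline v^i),\qquad
\overline\xi^i=(\overline w;\overline v^i;\overline v^i).
$$

Let $\Delta^i_k=(\xi^i_k-\underline\xi^i;\ \overline\xi^i-\xi^i_k)$ and $\Delta_k=(\Delta^1_k;\dots;\Delta^N_k)$. The sequence $\Delta_k$ is nonnegative and bounded.

**Definition 1** (Framers and Errors). Estimates $\underline x^i_k,\overline x^i_k$ have the error $e^i_k=(x_k-\underline x^i_k;\ \overline x^i_k-x_k)$. The *collective error* is $e_k=(e^1_k;\dots;e^N_k)\in\mathbb R^{2Nn}$. The estimates are *framers* if $e_k\ge0$ for all $k$.

**Definition 2** (Input-to-State Stability). An algorithm that produces framers is *input-to-state stable* (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
\|e_k\|\le\beta(\|e_0\|,k)+\gamma\Big(\max_{0\le l\le k}\|\Delta_l\|\Big)
\tag{3}
$$

for all $k\ge0$, all initial states and intervals, and all admissible noise sequences.

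The distances $\Delta_l$ are the input used in the proof of [1, Theorem 1], although the definition printed in [1] has the noise values in their place. With that literal wording, sufficiency would be false. For instance, take $N=n=1$, $A=0$, $B=1$, $[\underline w,\overline w]=[-1,1]$, zero gains and zero noise. The observer below then has a zero error matrix, yet $e_k=\mathbf 1$ for all $k\ge1$. Our necessity proof is valid under either wording.

**Problem 1.** Characterize the gains and graphs for which the DIO of [1] is stable.

## IV. Stability of the Distributed Interval Observer

We first derive the error recursion, then prove the criterion, and finally apply it to the design of the gains.

### A. The Observer and its Correctness

Given gains $L^i$ and $\Gamma^i$, set $T^i=I-\Gamma^iC^i$ and

$$
\tilde A^i=T^iA-L^iC^i,\qquad
G^i=\begin{bmatrix}T^iB&-L^iD^i&-\Gamma^iD^i\end{bmatrix},\qquad
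u^i_k=L^iy^i_k+\Gamma^iy^i_{k+1}.
$$

***i) Local Update.*** Agent $i$ computes

$$
\begin{aligned}
\underline x^{i,0}_{k+1}&=\tilde A^{i+}\underline x^i_k-\tilde A^{i-}\overline x^i_k+G^{i+}\underline\xi^i-G^{i-}\overline\xi^i+u^i_k,\\
\overline x^{i,0}_{k+1}&=\tilde A^{i+}\overline x^i_k-\tilde A^{i-}\underline x^i_k+G^{i+}\overline\xi^i-G^{i-}\underline\xi^i+u^i_k.
\end{aligned}
\tag{4}
$$

(The measurement-noise terms are printed with the opposite sign in [1]. The sign in (4) is the one that the correctness proof there yields.)

***ii) Network Update.*** After $d$ rounds of intersecting intervals with its neighbors, agent $i$ holds

$$
\underline x^i_{k+1}=\max_{j\in\mathcal N^d_i}\underline x^{j,0}_{k+1},\qquad
\overline x^i_{k+1}=\min_{j\in\mathcal N^d_i}\overline x^{j,0}_{k+1}.
\tag{5}
$$

For $z=(z^1;\dots;z^N)$ with blocks in $\mathbb R^{2n}$, define $\mu(z)$ blockwise by

$$
\mu(z)^i=\min_{j\in\mathcal N^d_i}z^j .
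$$

The map $\mu$ is continuous and order-preserving, and $\mu(0)=0$. Define also the nonnegative matrices

$$
\hat A=\operatorname{diag}(\langle\tilde A^1\rangle,\dots,\langle\tilde A^N\rangle),\qquad
\hat G=\operatorname{diag}(\langle G^1\rangle,\dots,\langle G^N\rangle).
$$

**Lemma 1** (Error Recursion). *The DIO (4)–(5) produces framers, and its error satisfies*

$$
e_{k+1}=\mu(\hat Ae_k+\eta_k)
\tag{6}
$$

*with $\eta_k=\hat G\Delta_k\ge0$.*

*Proof.* By (2) and $I=T^i+\Gamma^iC^i$,

$$
x_{k+1}=T^i(Ax_k+Bw_k)+\Gamma^i(y^i_{k+1}-D^iv^i_{k+1}).
$$

Adding $0=L^i(y^i_k-C^ix_k-D^iv^i_k)$ gives $x_{k+1}=\tilde A^ix_k+G^i\xi^i_k+u^i_k$. By (1), the local estimates (4) therefore have the error $\langle\tilde A^i\rangle e^i_k+\langle G^i\rangle\Delta^i_k$. Step (5) keeps, in each entry, the smallest error over $\mathcal N_i^d$, which is (6). Since $e_0\ge0$, induction gives $e_k\ge0$. ∎

### B. Necessary and Sufficient Conditions for Stability

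We call any solution of (6) with $e_0\ge0$ and arbitrary inputs $\eta_k\ge0$ a *run*. The run is *noise-free* if $\eta_k\equiv0$.

**Definition 3** (Selections). A *selection* is a $0$–$1$ matrix $H$ acting by $(Hz)^i_s=z^{j(i,s)}_s$, where $j(i,s)\in\mathcal N^d_i$ for each agent $i$ and each $s\in\{1,\dots,2n\}$. Let $H(z)$ be the selection in which $j(i,s)$ is the smallest index minimizing $z^j_s$ over $\mathcal N^d_i$. A selection is *realizable* if it equals $H(z)$ for some $z\ge0$.

The switching rule of [1] picks the smallest index attaining each extremum in (5). It thus returns $H(z)$ whenever the local estimates have collective error $z$. Every $z\ge0$ is the error of some intervals around the state, so the realizable selections are those which that rule can construct. Directly from the definition,

$$
\mu(z)=H(z)z\le Hz\qquad\text{for every selection }H.
\tag{7}
$$

In particular, the noise-free case of (6) is the switched system $e_{k+1}=H_k\hat Ae_k$ of [1], with $H_k=H(\hat Ae_k)$.

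**Theorem 1** (Stability Criterion). *For any gains, graph and $d$, the following are equivalent.*

- **(a)** *$H_*\hat A$ is Schur stable for some realizable selection $H_*$.*
- **(b)** *$H_*\hat A$ is Schur stable for some selection $H_*$.*
- **(c)** *The noise-free error system is globally exponentially stable: there are $c>0$ and $\lambda\in(0,1)$ such that $\|e_k\|\le c\lambda^k\|e_0\|$ along every noise-free run.*
- **(d)** *The DIO is ISS in the sense of Definition 2.*
- **(e)** *Some run satisfies $e_m<e_0$ for some $m\ge1$.*

The equivalence of (a), (c) and (d) is [1, Theorem 1].

*Proof.* Clearly (a) implies (b).

*(b) implies (c) and (d).* Let $F=H_*\hat A\ge0$, and choose $c>0$ and $\lambda\in(0,1)$ with $\|F^k\|\le c\lambda^k$. By (6) and (7), $0\le e_{k+1}\le Fe_k+H_*\eta_k$. Iterating and using $\|H_*\|=1$, we get

$$
\|e_k\|\le c\lambda^k\|e_0\|+\frac{c}{1-\lambda}\max_{0\le l\le k}\|\eta_l\| .
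$$

Taking $\eta_l=0$ gives (c), and taking $\eta_l=\hat G\Delta_l$ gives (d).

*Each of (c) and (d) implies (e).* Under (c), the noise-free run from $e_0=\mathbf 1$ tends to zero. Under (d), fix $x_0$ and an admissible noise sequence, and choose $t>\gamma(\sup_l\|\Delta_l\|)$. Give every agent the interval $[x_0-t\mathbf 1,\,x_0+t\mathbf 1]$, so that $e_0=t\mathbf 1$. Since $\beta(t,k)\to0$, (3) gives $\|e_m\|<t$ for large $m$. In both cases $e_m<e_0$ for some $m\ge1$.

*(e) implies (a).* Repeat the run with a slack $\varepsilon$ added at each step:

$$
z_0=e_0,\qquad z_{k+1}=\mu(\hat Az_k+\eta_k)+\varepsilon\mathbf 1 .
$$

The vector $z_m$ is continuous in $\varepsilon$ and equals $e_m$ at $\varepsilon=0$. Hence we can fix $\varepsilon>0$ with $z_m<z_0$. Put

$$
p=\min(z_1,\dots,z_m)\ge0,\qquad H_*=H(\hat Ap).
\tag{8}
$$

Then $p\le z_k$ for all $0\le k\le m$, where the case $k=0$ follows from $z_m<z_0$. By monotonicity,

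$$
\mu(\hat Ap)\le\mu(\hat Az_k+\eta_k)<z_{k+1}\qquad(0\le k<m).
$$

Taking the minimum over these $k$ and using (7) gives $H_*\hat Ap=\mu(\hat Ap)<p$. So $H_*\hat A$ is Schur stable by Proposition 1, and $H_*$ is realizable by (8). ∎

### C. Distributed Design of Stabilizing Gains

The design in [1] lets each agent $i$ choose $L^i$ and $\Gamma^i$ by solving

$$
\min_{L^i,\Gamma^i}\ \sum_{s=1}^n\sum_{r=1}^n\big|\tilde A^i_{sr}\big|,
\qquad \tilde A^i=A-\Gamma^iC^iA-L^iC^i,
\tag{9}
$$

which can be written as a linear program. The guarantee for this design uses the following hypothesis from [1].

**Assumption 1** (Collective Positive Detectability over Neighborhoods). For some $d^*\ge1$ the following holds. For each agent $i$ and each $s\in\{1,\dots,n\}$, some agent $j\in\mathcal N_i^{d^*}$ admits gains for which row $s$ of $\tilde A^j$ has $1$-norm less than one.

**Theorem 2** (Observer Design, [1, Theorem 2]). *Under Assumption 1, the DIO with gains solving (9) and with $d\ge d^*$ is ISS in the sense of Definition 2.*

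*Proof.* Row $s$ of $\tilde A^j$ depends only on row $s$ of $L^j$ and of $\Gamma^j$. A solution of (9) therefore minimizes the $1$-norm of every row separately. Entries $s$ and $n+s$ of $\langle\tilde A^j\rangle\mathbf 1$ both equal the $1$-norm of row $s$, so Assumption 1 gives $\mu(\hat A\mathbf 1)<\mathbf 1$. This is condition (e) of Theorem 1 with $e_0=\mathbf 1$, $\eta_0=0$ and $m=1$. ∎

## V. Numerical Examples

Both examples have two agents that hear each other, and both can be checked by hand.

*Example 1:* This example shows the role of the minimum in (8). Let $n=2$ and

$$
\tilde A^1=\begin{bmatrix}0&3\\ 1/6&0\end{bmatrix},\qquad
\tilde A^2=\begin{bmatrix}2&0\\ 0&1\end{bmatrix},
$$

which arise from $C^i=I$, $\Gamma^i=0$ and $L^i=A-\tilde A^i$. If the lower and upper errors of both agents all equal $r\in\mathbb R^2$, a noise-free step replaces $r$ by $\min(\tilde A^1r,\tilde A^2r)$. We display only this common block.

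The run $(60,60)\to(120,10)\to(30,10)$ satisfies (e). Its two steps act on $r$ through the matrices

$$
\begin{bmatrix}2&0\\ 1/6&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&3\\ 0&1\end{bmatrix},
$$

whose spectral radii are $2$ and $1$. Thus neither selection used along the run is stabilizing.

With $\varepsilon=6$ the run becomes $(60,60)\to(126,16)\to(54,22)$, so $p=(54,16)$. Now $\tilde A^1p=(48,9)$ and $\tilde A^2p=(108,16)$. Hence $H_*$ picks agent 1 in every entry, and $(48,9)<p$ certifies that $H_*\hat A$ is Schur stable.

*Example 2:* This example shows why realizability needs an argument. Let $n=1$ and $\tilde A^1=\tilde A^2=1/2$. Every selection $H$ gives $H\hat A$ the spectral radius $1/2$, so $H=I$ is a minimizer. It is not realizable, because agents with the same neighborhood always pick the same index. Minimizing the spectral radius over independent rows therefore need not return a matrix of the kind required in (a), whereas (8) always does.

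## VI. Conclusion and Future Work

The stability criterion of [1] follows from the continuity and monotonicity of the error recursion. A single run that ends strictly below its starting point, with or without noise, determines a realizable stabilizing selection through (8). The proof gives no a priori bound on the length of such a run. Bounding that length in terms of the gains and the graph is a natural next question.

## References

[1] M. Khajenejad, S. Brown and S. Martínez, "Distributed interval observers for bounded-error LTI systems," arXiv:2209.01279, 2022.

[2] V. D. Blondel and Y. Nesterov, "Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 31, no. 3, pp. 865–876, 2009.

[3] Y. Nesterov and V. Y. Protasov, "Optimizing the spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 3, pp. 999–1013, 2013.

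[4] M. Khajenejad, S. Brown and S. Martínez, "Distributed resilient interval observer synthesis for nonlinear discrete-time systems," arXiv:2401.15511, 2024.

[5] V. Kozyakin, "Hourglass alternative and the finiteness conjecture for the spectral characteristics of sets of non-negative matrices," *Linear Algebra Appl.*, vol. 489, 2016. arXiv:1507.00492.

[6] B. S. Rüffer and F. R. Wirth, "Stability verification for monotone systems using homotopy algorithms," *Numer. Algorithms*, vol. 58, 2011. arXiv:1005.0741.

[7] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, no. 12, 2004. arXiv:math/0105091.
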